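# Sharp entrywise rates for concentration matrices of directed acyclic graphs without faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the concentration matrix of a Gaussian distribution that is Markov to an unknown directed acyclic graph (DAG) with degrees at most $q$ and Markov blankets of size at most $s$. Rütimann and Bühlmann proved sup-norm consistency under strong faithfulness. Keeping only their bounds on variances and conditional variances, we show that the minimax rate in high dimensions is $q\sqrt{\log p/n}+qs\log p/n$. The resulting condition $qs\log p=o(n)$ follows from their assumptions and cannot be weakened. For the scale-free error, and with no assumption except the degree bound, the critical degree is $n^{1/2}$ up to logarithms. It rises to $n^{2/3}$ when an ordering of the variables is known.

## 1 Introduction

A sparse DAG gives a sparse Cholesky factorization of the concentration matrix $\Omega=\Sigma^{-1}$, which is useful when the dimension $p$ exceeds the sample size $n$. Rütimann and Bühlmann [14] estimate the DAG with the PC-algorithm [8, 17] and then regress each variable on its parents. Their main theorem gives sup-norm consistency, without a rate, for polynomial $p$ and maximal degree $q=O(n^{1/2-b})$. It requires strong faithfulness, that is, faithfulness together with a lower bound on all non-zero partial correlations. This condition is very restrictive [18].

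Two lines of later work avoid it. The first still estimates a DAG. The $\ell_0$-penalized likelihood estimator converges in Frobenius norm under sparsity and beta-min conditions on every ordering [19]. Graph recovery is understood under equal error variances [5], and known orderings are treated in [15, 20].

The second line uses only that $\Omega$ has at most $s$ non-zero off-diagonal entries per row. If the spectrum is bounded away from zero and infinity, the minimax entrywise rate is $\sqrt{\log p/n}+s\log p/n$ [13]; see also [7, 16]. Without spectral conditions, best subset regression estimates the diagonal with relative error $\sqrt{s\log p/n}$ [11, Proposition 1].

These results do not settle the problem of [14]. Its assumptions do not bound the spectrum. Moreover, lower bounds for undirected models do not apply to DAGs with $q\ll s$, where each structural equation has at most $q$ coefficients and one might hope to pay for $q$ instead of $s$.

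We determine the minimax rate in the setting of [14] once strong faithfulness is removed. The upper bound combines known regression tools, and it gives the conclusion of [14], for a different estimator, under strictly weaker assumptions. The matching lower bound needs a new construction. It shows that an unknown ordering can hide of order $q^2$ relevant variables from the statistician. With a known ordering we obtain the term $q^{3/2}\log p/n$, whereas [13] gives $q^2\log p/n$ for degree $q$.

Section 2 fixes terminology and Section 3 defines the estimator. Upper and lower bounds are in Sections 4 and 5. Section 6 treats a greedy version and the ordered case. The longer proofs are in the Appendix.

## 2 Graph terminology and Gaussian DAG models

### 2.1 Graphs

Let $G$ be a DAG on $\{1,\dots,p\}$. The *family* of a vertex $k$ is $fa(k)=pa(k)\cup\{k\}$, where $pa(k)$ is its set of parents. The *degree* of a vertex counts its parents and children. The *Markov blanket* $mb(i)$ consists of the vertices other than $i$ that share a family with $i$. If all degrees are at most $q$, then $|mb(i)|\le q^2$.

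A distribution is *Markov* to $G$ if d-separation in $G$ implies conditional independence. It is *faithful* if the converse also holds. Two DAGs are *equivalent* if they have the same d-separations.

### 2.2 Gaussian DAG models

Let $X\sim\mathcal N_p(0,\Sigma)$ be non-singular and Markov to $G$. Let $\beta_k\in\mathbb R^p$ and $\sigma_k^2$ be the coefficient vector and residual variance in the regression of $X_k$ on its parents. Put $L_k=(e_k-\beta_k)/\sigma_k$. The variables $L_k^TX$ are independent standard normal, and the $i$th column of $\Omega$ is

$$\omega_i=\sum_{k:\,i\in fa(k)}L_{ki}L_k,\qquad \Omega_{ii}=\sum_{k:\,i\in fa(k)}L_{ki}^2. \tag{1}$$

Each sum has at most $q+1$ terms, and $\omega_i$ is supported on $mb(i)\cup\{i\}$.

We observe $n\ge3$ independent copies of $X$, the rows of a matrix $\mathbf X$. Write

$$\hat\Sigma=\mathbf X^T\mathbf X/n,\qquad \bar p=\max(p,n),\qquad \ell=(\log\bar p)/n .$$

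The sup-norm error and the scale-free error of an estimator are

$$d_\infty=\max_{i,j}|\hat\Omega_{ij}-\Omega_{ij}|,\qquad d_{\rm rel}=\max_{i,j}\frac{|\hat\Omega_{ij}-\Omega_{ij}|}{\sqrt{\Omega_{ii}\Omega_{jj}}}.$$

Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

## 3 Estimation based on Markov blankets

The method first estimates every column of $\Omega$ and then applies a bias correction.

### 3.1 Estimating the concentration matrix from its columns

The column $\omega_i$ maximizes the expectation of the score

$$Q_i(b)=2e_i^Tb-b^T\hat\Sigma b .$$

Given column estimates $b_1,\dots,b_p$, we use the de-sparsifying formula of [7]:

$$\hat\Omega_{ij}=e_j^Tb_i+e_i^Tb_j-b_i^T\hat\Sigma b_j. \tag{2}$$

### 3.2 Selecting the columns

For a set $S\ni i$, let $\kappa_i(S)$ be the maximum of $Q_i$ over vectors supported on $S$. Then $1/\kappa_i(S)$ is the mean squared residual in the least squares regression of $X_i$ on $X_{S\setminus i}$. In the spirit of penalized neighborhood selection [6], choose

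$$\hat S_i\in\arg\max\big\{\log\kappa_i(S)-80|S|\ell:\ i\in S,\ |S|\le 1/(200\ell)\big\}. \tag{3}$$

Let $b_i$ maximize $Q_i$ over vectors supported on $\hat S_i$. We call the resulting matrix (2) the *blanket estimator*. It needs no knowledge of the degrees, blanket sizes or variances.

All estimators in this paper are equivariant under rescaling of the variables. In proofs of upper bounds for $d_{\rm rel}$ we may therefore assume that $\Omega_{ii}=1$ for all $i$.

## 4 Consistency

We use the following assumptions. The labels (B) and (F) are those of [14].

- **(A0)** The distribution is $\mathcal N_p(0,\Sigma)$, non-singular, and Markov to a DAG $G$ with degrees at most $q$ and blanket sizes at most $s$, where $1\le q\le s\le q^2$.
- **(B)** $\operatorname{Var}(X_i)\le\sigma^2$ for all $i$.
- **(F)** In every DAG equivalent to $G$, $\operatorname{Var}(X_i\mid X_{pa(i)})\ge r$ and $\operatorname{Var}(X_j\mid X_{pa(i)\setminus j})\ge r$ for all $i$ and $j\in pa(i)$.
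- **(G)** $qs\ell\to0$.

The upper bounds use (F) only for $G$ itself. Since $\beta_{ki}^2\operatorname{Var}(X_i\mid X_{pa(k)\setminus i})\le\operatorname{Var}(X_k)$, formula (1) with (B) and (F) gives

$$\Omega_{ii}\le 1/r+q\sigma^2/r^2\le 2q\sigma^2/r^2. \tag{4}$$

Theorem 4.1 of [14] assumes (A0), (B), (F), faithfulness, and three further conditions:

- **(C)** $p=O(n^a)$ for some $a<\infty$.
- **(D)** $q=O(n^{1/2-b})$ for some $0<b\le1/2$.
- **(E)** All non-zero partial correlations have absolute value in $[c_n,M]$, where $M<1$ and $c_n^{-1}=O(n^d)$ with $0<d<1/4+b/2$.

We replace faithfulness and (C)–(E) by (G), which places no restriction on the edge weights. The next lemma shows that this is a weakening.

**Lemma 4.1.** *The assumptions of [14] imply (G), with $q$ and $s$ the maximal degree and blanket size (both taken to be 1 if $G$ has no edges).*

*Proof.* List $mb(i)$ as $j_1,\dots,j_t$, with the neighbors of $i$ first. Each $j_u$ is adjacent to $i$, or shares with $i$ a child among $j_1,\dots,j_{u-1}$. By faithfulness and (E), the partial correlation of $X_i$ and $X_{j_u}$ given the earlier variables is at least $c_n$ in absolute value. Hence

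$$1/\Omega_{ii}=\operatorname{Var}(X_i\mid X_{mb(i)})\le\sigma^2(1-c_n^2)^t.$$

By (4), $t\le c_n^{-2}\log(2q\sigma^4/r^2)$. Thus $qs\ell=O(n^{2d-b-1/2}\log^2n)\to0$. $\square$

The next lemma reduces the analysis of (2) to a bound on scores. Put $w_i=\omega_i^T\hat\Sigma\omega_i$. If $\Omega_{ii}=1$, then $Q_i(\omega_i)=2-w_i\le1/w_i$.

**Lemma 4.2.** *Assume (A0), $\Omega_{ii}=1$ for all $i$, and $\ell\le c$. Fix a set $\mathcal D$ of at most $2p$ vectors in $\mathbb R^p$, and call a vector $u$-sparse if it is a linear combination of at most $u$ of them. With probability at least $1-C/n$, we have $\max_i|w_i-1|\le1/4$, and the following hold for all $1\le u\le1/(200\ell)$.*

*(a) $Q_i(b)\le w_i^{-1}e^{40u\ell}$ for every $i$ and every $u$-sparse $b$.*

*(b) If $b_1,\dots,b_p$ are $u$-sparse, $\gamma\ge0$, and $Q_i(b_i)\ge Q_i(\omega_i)-\gamma$ for all $i$, then (2) satisfies $d_\infty\le C(\sqrt\ell+u\ell)+\gamma$.*

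Appendix A contains the proof. Our main upper bound follows.

**Theorem 4.1.** *Assume (A0) and $s\ell\le c$. With probability at least $1-C/n$, the blanket estimator satisfies*

$$d_{\rm rel}\le C(\sqrt\ell+s\ell).$$

*If (B) and (F) also hold, then on the same event*

$$d_\infty\le C\,\frac{\sigma^2}{r^2}\,\big(q\sqrt\ell+qs\ell\big).$$

*In particular, $d_\infty\to0$ in probability under (A0), (B), (F) and (G).*

*Proof.* Rescale so that $\Omega_{ii}=1$, and apply Lemma 4.2 with $\mathcal D=\{e_1,\dots,e_p\}$. The set $mb(i)\cup\{i\}$ is allowed in (3), and its value of $\kappa_i$ is at least $Q_i(\omega_i/w_i)=1/w_i$. Together with (a), this gives

$$-\log w_i-80(s+1)\ell\le\log\kappa_i(\hat S_i)-80|\hat S_i|\ell\le-\log w_i-40|\hat S_i|\ell .$$

Hence $|\hat S_i|\le2(s+1)$ and $Q_i(b_i)\ge w_i^{-1}e^{-80(s+1)\ell}\ge Q_i(\omega_i)-Cs\ell$. Part (b) gives the first bound. The second follows from (4) on the original scale. Finally, (G) implies $q^2\ell\to0$, because $q\le s$. $\square$

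If a positive semi-definite estimate is required, project $\hat\Omega$ onto that cone in the norm $\max_{i,j}|M_{ij}|/(\hat\Omega_{ii}\hat\Omega_{jj})^{1/2}$. For small $c$, all ratios $\hat\Omega_{ii}/\Omega_{ii}$ lie in $[1/2,2]$ on the above event, so only the constants change.

## 5 Optimality

Let $\mathcal P(q,s)$ be the class of distributions that satisfy (A0), are faithful to $G$, and satisfy (B) and (F). Here $\sigma^2$ is a sufficiently large and $r$ a sufficiently small absolute constant. Requiring faithfulness makes the lower bound stronger.

**Theorem 5.1.** *For every $a\ge1$ there are $c_a>0$ and $n_a$ with the following property. Let*

$$n\ge n_a,\qquad 7\le q\le s\le q^2,\qquad \max(n,q^6)\le p\le n^a,\qquad q^2\ell\le1.$$

*Then every estimator satisfies*

$$\sup_{P\in\mathcal P(q,s)}P\big[d_\infty\ge c_a(q\sqrt\ell+qs\ell)\big]\ge1/3.$$

The proof is in Appendix B. By (4), the theorem also gives a lower bound of order $\sqrt\ell+s\ell$ for $d_{\rm rel}$. Both rates in Theorem 4.1 are therefore minimax optimal.

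If $q^2\ell>1$, we can apply the theorem to the subclass with degree and blanket bounds $\lfloor\ell^{-1/2}\rfloor$, which gives a constant lower bound for $d_\infty$. So in the stated range of dimensions, (G) is necessary and sufficient for uniform sup-norm consistency.

## 6 Two variants of the estimator

### 6.1 A greedy search

Searching over all possible blankets can take of order $p^{q^2}$ regressions. The DAG structure allows a search whose cost is comparable to the worst case of the PC-algorithm.

Start from $S^0=\{i\}$. Obtain $S^{t+1}$ by adding to $S^t$ the set of at most $q$ variables that increases $\kappa_i$ most. Stop after $T=\lceil\ell^{-1/2}\rceil$ steps, let $b_i$ maximize $Q_i$ on $S^T$, and apply (2). In total this takes at most $T(p+1)^{q+1}$ regressions.

**Theorem 6.1.** *Assume (A0) and $q^2\ell\le c$. With probability at least $1-C/n$, the greedy estimator satisfies $d_{\rm rel}\le Cq\sqrt\ell$.*

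This rate is slower than that of Theorem 4.1. It still gives consistency in $d_{\rm rel}$ throughout the optimal range $q^2\ell\to0$, and in particular under (C) and (D) alone. Blanket searches over sets of variables are also studied in [10], under a relaxed faithfulness assumption. Our proof adapts the standard analysis of greedy approximation [1].

### 6.2 A known ordering

Suppose that we know an ordering in which parents precede children. Split the sample into two halves.

On the first half, regress each $X_k$ on the best subset of at most $q$ predecessors, obtaining coefficients $\hat\beta_k$. Let $\mathcal D$ consist of the unit vectors and the vectors $e_k-\hat\beta_k$.

On the second half, let $b_i$ maximize $Q_i$ over linear combinations of at most $u=(q+1)(\lceil\sqrt q\rceil+1)$ elements of $\mathcal D$, and apply (2).

**Theorem 6.2.** *(a) Assume (A0) and $q^{3/2}\ell\le c$. With probability at least $1-C/n$, this estimator satisfies*

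$$d_{\rm rel}\le C(\sqrt\ell+q^{3/2}\ell).$$

*(b) Let $n\ge n_a$, $7\le q\le n^{2/3}$ and $\max(n,q^6)\le p\le n^a$. For every estimator there is a $P\in\mathcal P(q,q^2)$, whose DAG respects the given ordering, such that*

$$P\big[d_{\rm rel}\ge c(\sqrt\ell+q^{3/2}/n)\big]\ge1/3.$$

Both theorems are proved in Appendix C.

## 7 Summary and Discussion

Faithfulness and conditions (C)–(E) of [14] can be replaced by the single sharp condition (G). Suppose that only the degree $q=n^\gamma$ is restricted, and that $p$ is a sufficiently large power of $n$. Then uniform consistency is possible exactly in the following ranges.

| Error | Ordering | Further assumptions | Range |
|---|---|---|---|
| $d_\infty$ | unknown | (B), (F) | $\gamma<1/3$ |
| $d_{\rm rel}$ | unknown | none | $\gamma<1/2$ |
| $d_{\rm rel}$ | known | none | $\gamma<2/3$ |

The upper bounds concern the estimators defined here, and make no new claim about the PC-DAG estimator. The searches are combinatorial and their constants are not tuned for practice. We leave open the logarithmic gap in Theorem 6.2, the optimal rate for $p<q^6$, and whether a bounded spectrum permits a better rate when the ordering is unknown.

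# Appendix

For $y\in\mathbb R^n$ put $\|y\|^2=y^Ty/n$, with inner product $\langle\cdot,\cdot\rangle$. For $b\in\mathbb R^p$ put $|b|_\Sigma^2=b^T\Sigma b$.

By [9, Lemma 1], each of the events $\chi_d^2>d+2\sqrt{dx}+2x$ and $\chi_d^2<d-2\sqrt{dx}$ has probability at most $e^{-x}$. In particular,

$$P[\chi^2_d>2d+3x]\le e^{-x}. \tag{5}$$

By polarization, for fixed $b,b'$ and $\ell\le1$, with probability at least $1-4\bar p^{-3}$,

$$|b^T(\hat\Sigma-\Sigma)b'|\le C\sqrt\ell\,|b|_\Sigma|b'|_\Sigma. \tag{6}$$

## A Proof of Lemma 4.2

By (6) and a union bound, with probability at least $1-4/n$,

$$\max_{i,j}|\omega_i^T\hat\Sigma\omega_j-\Omega_{ij}|\le C\sqrt\ell\le1/4. \tag{7}$$

Fix $i,j$ and $J\subset\mathcal D$ with $|J|=v\ge1$. Let $H$ be the span of $\omega_i$, $\omega_j$ and $J$, and let $H_0=\{b\in H:e_i^Tb=0\}$. Then $H=\mathbb R\omega_i\oplus H_0$ and $\dim H_0\le v+1$.

Since $\Sigma\omega_i=e_i$, the vector $W=\mathbf X\omega_i\sim\mathcal N(0,I_n)$ is independent of $\mathbf XH_0$. Let $\Pi$ be the orthogonal projection onto $\mathbf XH_0$. Then

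$$\sup_{b\in H}Q_i(b)=\sup_{t\in\mathbb R}\big\{2t-t^2(w_i-\|\Pi W\|^2)\big\}.$$

Conditionally on $\mathbf XH_0$, the variable $n\|\Pi W\|^2$ is chi-squared with at most $v+1$ degrees of freedom. There are at most $\bar p^{\,2v+2}$ triples $(i,j,J)$. Apply (5) with $x=(3v+3)\log\bar p$ and sum over $v$. With probability at least $1-1/n$, all triples satisfy $\|\Pi W\|^2\le22v\ell$. Since $w_i\ge3/4$, it follows that

$$\sup_{b\in H}Q_i(b)\le(w_i-22v\ell)^{-1}\le w_i^{-1}e^{40v\ell}\qquad\text{whenever }v\ell\le1/100. \tag{8}$$

This proves (a).

For (b), let $J$ contain the at most $2u$ vectors used by $b_i$ and $b_j$. Let $g_i$ and $g_j$ maximize $Q_i$ and $Q_j$ on $H$. The first order conditions give $g_i^T\hat\Sigma b=e_i^Tb$ for all $b\in H$, and likewise for $j$. Thus, for $b,b'\in H$,

$$\|\mathbf X(g_i-b)\|^2=Q_i(g_i)-Q_i(b),$$

$$e_j^Tb+e_i^Tb'-b^T\hat\Sigma b'=g_i^T\hat\Sigma g_j-\langle\mathbf X(g_i-b),\mathbf X(g_j-b')\rangle. \tag{9}$$

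By (7) and (8),

$$Q_i(g_i)-Q_i(\omega_i)\le\frac{(1-w_i)^2+e^{80u\ell}-1}{w_i}\le Cu\ell,$$

and the same holds for $j$. Apply (9) to $(b_i,b_j)$ and to $(\omega_i,\omega_j)$. Subtracting and using the Cauchy–Schwarz inequality gives

$$\big|\hat\Omega_{ij}-(2\Omega_{ij}-\omega_i^T\hat\Sigma\omega_j)\big|\le 2Cu\ell+\gamma.$$

Now (7) completes the proof. $\square$

## B Proof of Theorem 5.1

### B.1 Reduction to testing

Call a centered Gaussian law *admissible* if it is Markov to a DAG with degrees at most $q$ and blankets of size at most $s$, its variances are at most $C_0$, and

$$\operatorname{Var}(X_j\mid X_{fa(k)\setminus j})\ge1/C_0\qquad\text{for all }k\text{ and }j\in fa(k). \tag{10}$$

The absolute constant $C_0$ is chosen large enough for the constructions below. We take $\sigma^2\ge2C_0$ and $r\le1/(2C_0)$.

Every admissible law is a limit of members of $\mathcal P(q,s)$ with the same DAG. To see this, recall that Lebesgue-almost all parameters of a Gaussian DAG model give faithful distributions [17, Theorem 3.2]. A small generic perturbation is thus faithful, and it keeps the bounds with $2C_0$ in place of $C_0$.

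It remains to check (F) for equivalent DAGs. These are connected by reversals of covered edges, meaning edges $x\to y$ with $pa(y)=fa(x)$ [2]. After such a reversal, both new families lie in the old $fa(y)$. So every family of an equivalent DAG lies in a family of $G$, and (10) implies (F).

The following lemma is Le Cam's method with a mixture alternative.

**Lemma B.1.** *Let $P_0$ and finitely many $P_\pi$ be admissible laws on $\mathbb R^d$, and let $Nd\le p$. Suppose that a fixed diagonal entry of $\Omega$ differs by at least $\Delta>0$ between $P_0$ and each $P_\pi$. Suppose also that a mixture of the $P_\pi^{\otimes n}$ is within total variation distance $1/8$ of a law $\bar P$ with*

$$\int(d\bar P/dP_0^{\otimes n})^2\,dP_0^{\otimes n}\le1+N/16.$$

*Then every estimator has $P[d_\infty\ge\Delta/3]\ge1/3$ for some $P\in\mathcal P(q,s)$.*

*Proof.* As the null hypothesis, take $N$ independent copies of $P_0$, padded with independent standard normal variables. Under the alternative, one uniformly chosen copy follows the mixture.

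With $\bar P$ in place of the mixture, the likelihood ratio is an average of $N$ independent variables with mean one and variance at most $N/16$. The two hypotheses are therefore at total variation distance at most $\frac18+\frac12\sqrt{1/16}=\frac14$.

An error below $\Delta/2$ identifies the hypothesis. Hence $d_\infty\ge\Delta/2$ has probability at least $3/8$ under one of the laws involved. Approximate that law by a member of $\mathcal P(q,s)$. $\square$

In the rest of Appendix B, $m=\lfloor q/7\rfloor$. All noise variables are independent standard normal.

### B.2 The term $q\sqrt\ell$

Let $\theta^2=\ell/8$. Take independent standard normal $Z,Z'$, and let $Y_i=Z+Z'+\varepsilon_i$ for $i\le m$. Bars denote averages. Define $m$ further variables by

$$P_0:\ Y_i'=Z+\theta Z'+\varepsilon_i',\qquad P_1:\ Y_i'=(1-\theta)Z+\theta\bar Y+\varepsilon_i'.$$

Degrees and blanket sizes are at most $3m$, and variances are bounded. Given $Z$, the vector $Y$ has covariance $I+\mathbf 1\mathbf 1^T$. It follows that the marginal concentration matrix of each family has diagonal entries at most 3. Both laws are thus admissible.

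The entry $\Omega_{ZZ}$ equals $1+2m$ under $P_0$ and $1+m+m(1-\theta)^2$ under $P_1$. The difference is at least $m\theta$.

Given $(Z,Z',Y)$, the two laws differ by a shift $\theta\bar\varepsilon$ in each $Y_i'$. The second moment of the likelihood ratio is therefore

$$E\,e^{\theta^2\chi_n^2}=(1-2\theta^2)^{-n/2}\le e^{2n\theta^2}=p^{1/4}.$$

For large $n$, Lemma B.1 applies with $N=\lfloor p/(2m+2)\rfloor\ge\sqrt p$. It gives the lower bound $cq\sqrt\ell$.

### B.3 The term $qs\ell$

We may assume $s\sqrt\ell>1$, since otherwise B.2 suffices. Then $q^2>\ell^{-1/2}$, so for large $n$ we have $q\ge n^{1/5}$ and $\log m\ge c_a\log p$. Put

$$B=\min\{m,\lfloor s/(7m)\rfloor\}\ge cs/q,\qquad \theta^2=\frac{m^2\log m}{64n}\le1,$$

$$\mu=1+1/m,\qquad \nu=1+2/m,\qquad \alpha=1+\nu+\nu/\mu .$$

We will perturb $3Bm$ randomly chosen equations by small terms involving a variable $Z$. After a change of ordering, $Z$ nevertheless has at most $3m$ children.

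**Step 1: the distributions.** Let $Z$ be standard normal and $U_i=Z+\text{noise}$ for $i\le m$. Attach $B$ blocks, each built from its own independent randomness. We describe one block.

The block contains $V_i=U_i+\text{noise}$ for $i\le m$. Put $R=Z-\bar V$, so that $R\sim\mathcal N(0,2/m)$. The other vertices form a *core* $\{1,\dots,m,\mathsf a,\mathsf b\}$ and $m$ complete $m$-ary trees of depth three, rooted at $1,\dots,m$. A *tree vertex* is a vertex $v$ of depth 1, 2 or 3, and $v^-$ denotes the vertex above it.

First define an unobserved reference vector $x$, independent of $Z$, $U$ and $V$:

$$(x_1,\dots,x_m)\sim\mathcal N(0,I+\mathbf 1\mathbf 1^T),\qquad x_{\mathsf a}=\bar x+\varepsilon_{\mathsf a},\qquad x_{\mathsf b}=\bar x+\varepsilon_{\mathsf b},$$

$$x_v=x_{v^-}+\varepsilon_v\ \ \text{(depths 1, 2)},\qquad x_v=m^{-1/2}x_{v^-}+\varepsilon_v\ \ \text{(depth 3)}. \tag{11}$$

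Here $\bar x=m^{-1}\sum_{i\le m}x_i$ has variance $\mu$.

A *selection* is either empty or consists of one root-to-leaf path in every tree. For a tree vertex $v$, let $h_v=1/m$ if $v$ is selected and has depth 1 or 2. Let $h_v=m^{-1/2}$ if $v$ is a selected leaf, and $h_v=0$ otherwise. Put

$$h=\sum_vh_v\varepsilon_v,\qquad \xi_0=\alpha x_{\mathsf a}+\varepsilon_{\mathsf b},\qquad \xi=\xi_0-h .$$

The variable $h$ is independent of the core of $x$. For a non-empty selection, $\operatorname{Var}h=\nu$ and

$$g(x):=m^{-1/2}\sum_{v\text{ a selected leaf}}x_v=\bar x+h.$$

The observed core variables are $X_v=x_v+\theta Z\operatorname{Cov}(x_v,\xi_0)$. The observed tree variables obey (11), with $X$ in place of $x$ and with $\varepsilon_v$ replaced by

$$\varepsilon_v-\theta h_vR-\theta\nu V_i\,1\{v\text{ has depth }1\}, \tag{12}$$

where $i$ is the root above $v$. Under $P_0$ all $B$ selections are empty. Under $P_\pi$ all are non-empty, and $\pi$ lists them.

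**Step 2: a sparse DAG.** Define a vector $\phi$ that is zero on the core. In tree $i$, let it equal $V_i$ at depths 1 and 2 and $m^{-1/2}V_i$ at depth 3. Solving the recursion and using $R=Z-\bar V$ gives

$$X=x+\theta Z\operatorname{Cov}(x,\xi)+\theta\psi,\qquad \psi=\bar V\operatorname{Cov}(x,h)-\nu\phi. \tag{13}$$

The vector $\psi$ is linear in $V$ and vanishes on the core. For a non-empty selection, we also have $g(\psi)=\bar V\nu-\nu\bar V=0$.

Let $\mathcal M$ consist of the core and the selected vertices, so that $|\mathcal M|\le4m+2$. Order it as follows:

- for the empty selection: $\mathsf a,1,\dots,m,\mathsf b$;
- otherwise: $\mathsf b$, the selected leaves, $\mathsf a$, and then the rest.

For $v\in\mathcal M$, let $\lambda_v(x)$ be the linear form giving the standardized residual of $x_v$ on its predecessors in $\mathcal M$. We claim that there are constants $t_{\mathsf a},t_{\mathsf b}$ with

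$$\xi=t_{\mathsf a}\lambda_{\mathsf a}(x)+t_{\mathsf b}\lambda_{\mathsf b}(x),\qquad \lambda_{\mathsf a}(\psi)=\lambda_{\mathsf b}(\psi)=0. \tag{14}$$

For the empty selection, the two residuals are $x_{\mathsf a}$ and $x_{\mathsf b}-\bar x=\varepsilon_{\mathsf b}$, so (14) holds.

For a non-empty selection, symmetry shows that the selected leaves enter the regression of $x_{\mathsf a}$ only through $g(x)$. The fitted value is

$$E[\bar x\mid x_{\mathsf b},g(x)]=\frac{x_{\mathsf b}+g(x)/\nu}{1/\mu+1+1/\nu}=\frac{\nu x_{\mathsf b}+g(x)}{\alpha}.$$

So the two residuals are proportional to $\alpha x_{\mathsf a}-\nu x_{\mathsf b}-g(x)$ and to $x_{\mathsf b}$. Both forms vanish at $\psi$. Moreover,

$$\xi=\alpha x_{\mathsf a}+x_{\mathsf b}-g(x)=\{\alpha x_{\mathsf a}-\nu x_{\mathsf b}-g(x)\}+(1+\nu)x_{\mathsf b}.$$

This proves (14).

Set $t_v=0$ for the other $v\in\mathcal M$. The $\lambda_v(x)$ are independent standard normal, so (13) and (14) give the structural equations

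$$\lambda_v(X)=\theta t_vZ+\theta\lambda_v(\psi)+\lambda_v(x),\qquad v\in\mathcal M.$$

Unselected tree vertices keep their original equations. The law is therefore Markov to the DAG with the following edges:

- $Z\to U_i\to V_i$, $Z\to\mathsf a$ and $Z\to\mathsf b$;
- all forward edges within $\mathcal M$;
- edges from every $V_i$ to every vertex of $\mathcal M\setminus\{\mathsf a,\mathsf b\}$;
- $v^-\to v$ for each unselected tree vertex $v$, and $V_i\to v$ if in addition $v$ has depth 1 in tree $i$.

Every vertex other than $Z$ has a blanket of size at most $6m+2\le q$. The vertex $Z$ has degree $m+2B\le q$ and a blanket of size $m+B(m+2)\le7Bm\le s$.

By (1) and (14), $\Omega_{ZZ}=1+m+B\theta^2\operatorname{Var}\xi$. The difference between $P_\pi$ and $P_0$ is thus

$$\Delta=B\theta^2\nu\ge c_a\,qs\ell. \tag{15}$$

**Step 3: admissibility.** The variances are bounded by (13). To check (10), take $Z$, the $U_i$, and, from one block, the $V_i$, the set $\mathcal M$ and one further root-to-leaf path. Every family lies in such a subsystem, and the subsystem is closed under the equations of Step 1.

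A diagonal entry of its concentration matrix, other than that of $Z$, is the sum of the squared coefficients of that variable in the equations with unit noise. For $X_1,\dots,X_m$, their joint law adds at most 1. In the subsystem, each tree vertex or root has at most two children in its tree. The coefficients of $V_i$ arising through $R$ have squared sum at most $\theta^2\nu/m^2$. All these diagonal entries are therefore bounded, which proves (10) for variables other than $Z$.

For $Z$, we have $\operatorname{Var}(Z\mid U_i)=1/2$. The families of $\mathsf a$ and $\mathsf b$ contain only $Z$, core vertices and selected leaves. Condition in addition on all $U_i-Z$, all $V_i-U_i$, and all $\varepsilon_v$ at depths 1 and 2. These variables are independent of $Z$ and determine $R$.

The remaining observations of $Z$ are the core and, for each selected leaf $v$ below a root $i$,

$$X_v-m^{-1/2}X_i=-\theta\nu m^{-1/2}Z+\varepsilon_v+\text{known terms}.$$

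The conditional precision of $Z$ is hence at most $1+\theta^2\operatorname{Var}\xi_0+\theta^2\nu^2\le C$. This completes the proof of (10).

**Step 4: the mixture.** Choose all $Bm$ paths independently and uniformly. Condition on the $n$ observations of $Z$, $U$ and all $V$, whose law does not depend on the selections. For each block put

$$\tau=\frac{\theta^2}{m}\sum_{k=1}^n(R^{(k)})^2\ \sim\ \frac{\log m}{32n}\chi_n^2 .$$

Outside an event of probability at most $me^{-n/8}\le1/8$, every block has $\tau\le(\log m)/16$. Let $\bar P$ have the conditional law of $P_0^{\otimes n}$ on this exceptional event, and that of the mixture elsewhere.

By (12), a selection only shifts the means of independent standard normal variables. Off the exceptional event, the conditional second moment of the likelihood ratio is therefore

$$\prod_{\text{trees}}E\exp\Big(\tau m\sum_{v\text{ in the tree}}h_vh_v'\Big),$$

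where $h_v$ and $h_v'$ come from two independent paths.

The quantity $m\sum h_vh'_v$ is zero unless the paths share their vertex of depth 1, which has probability $1/m$. It is at most $2/m$ unless they share their leaf, which has probability $m^{-3}$. It is always at most 2. So each factor is at most

$$1+m^{-1}(e^{2\tau/m}-1)+m^{-3}e^{2\tau}\le1+m^{-2}(4\tau+1).$$

There are at most $m^2$ factors. The second moment is thus at most $e\,m^{1/4}$, which is below $1+m/16$ for large $m$.

The construction has at most $9m^5$ variables, and $9m^6\le q^6\le p$. Lemma B.1 with $N=m$, together with (15), gives the lower bound $c_aqs\ell$. Combined with B.2, this proves Theorem 5.1. $\square$

## C Proofs for Section 6

### C.1 Proof of Theorem 6.1

Assume $\Omega_{ii}=1$ for all $i$, and put $E_k=\mathbf XL_k$. We work on the event of Lemma 4.2 for the unit vectors, intersected with $\{\max_k\|E_k\|\le2\}$. By (6), this has probability at least $1-C/n$.

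Fix $i$ and write $a_k=L_{ki}$. By (1),

$$W:=\mathbf X\omega_i=\sum_k a_kE_k,\qquad \sum_k a_k^2=1,\qquad \sum_k|a_k|\le\sqrt{q+1}.$$

Let $R_t$ be the residual vector after step $t$, and put $\rho_t=\|R_t\|^2=1/\kappa_i(S^t)$.

Some $k$ has $a_k^2\ge1/(q+1)$. The vector $E_k/a_k$ is the $i$th data column minus a combination of at most $q$ others. Hence $\rho_t\le\rho_1\le4(q+1)$ for $t\ge1$.

For $a_k\ne0$, the vector $D_k=E_k-a_kR_t$ lies in the span of the columns indexed by $(S^t\cup fa(k))\setminus\{i\}$. Adding $fa(k)\setminus\{i\}$ is a permitted step, so

$$|\langle R_t,D_k\rangle|\le\|D_k\|\sqrt{\rho_t-\rho_{t+1}}.$$

Since $\sum_k a_kD_k=W-R_t$, we obtain for $t\ge1$

$$\frac{\rho_t-w_i}{2}\le\langle R_t,R_t-W\rangle\le\sqrt{\rho_t-\rho_{t+1}}\sum_k|a_k|\,\|D_k\|\le4\sqrt{(q+1)(\rho_t-\rho_{t+1})}.$$

The sequence $\delta_t=\rho_t-w_i$ is non-increasing. While it is positive, the last display gives $\delta_{t+1}\le\delta_t-\delta_t^2/(64(q+1))$. Taking reciprocals shows that $\delta_T\le64(q+1)/T$. Consequently,

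$$Q_i(b_i)=1/(w_i+\delta_T)\ge Q_i(\omega_i)-Cq/T.$$

Lemma 4.2(b) with $u=1+qT$ gives the result. $\square$

### C.2 Proof of Theorem 6.2(a)

Assume again that $\Omega_{ii}=1$. Halving the sample changes $\ell$ only by a constant factor.

Put $\delta_k=(\hat\beta_k-\beta_k)/\sigma_k$. This vector is supported on a set $J$ of at most $2q$ predecessors of $k$. On the first half of the sample, optimality of $\hat\beta_k$ gives $\|E_k-\mathbf X\delta_k\|\le\|E_k\|$. Hence $\|\mathbf X\delta_k\|\le2\|\Pi_JE_k\|$, where $\Pi_J$ projects onto the columns in $J$.

The vector $E_k$ is independent of the columns of all predecessors of $k$. By (5) and a union bound over $(k,J)$, we have $\|\Pi_JE_k\|^2\le Cq\ell$ for all such pairs, with probability at least $1-C/n$.

The smallest singular value of an $n'\times d$ standard Gaussian matrix is at least $\sqrt{n'}-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$ [4, Theorem II.13]. Another union bound therefore gives $\hat\Sigma_{JJ}\succeq\Sigma_{JJ}/4$ for all $|J|\le2q$. Thus, with probability at least $1-C/n$,

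$$\max_k|\delta_k|_\Sigma^2\le Cq\ell .$$

Condition on such a first half. With $a_k=L_{ki}$, formula (1) reads

$$\omega_i=\sum_ka_k(e_k-\hat\beta_k)/\sigma_k+\sum_ka_k\delta_k .$$

We shorten the second sum by Maurey's sampling argument [12]. Draw $t=\lceil\sqrt q\rceil$ independent indices with probabilities $|a_k|/|a|_1$, and average the corresponding vectors $|a|_1\operatorname{sign}(a_k)\delta_k$. The average has mean $\sum_k a_k\delta_k$. Its mean squared error in $|\cdot|_\Sigma$ is at most

$$|a|_1^2\max_k|\delta_k|_\Sigma^2/t\le Cq^{3/2}\ell.$$

Fix a draw that achieves this bound. Each $\delta_k=L_k-(e_k-\hat\beta_k)/\sigma_k$ is a combination of $e_k-\hat\beta_k$ and at most $q+1$ unit vectors. Hence there is a $u$-sparse vector $\omega_i-\eta_i$, depending only on the first half, with $|\eta_i|_\Sigma^2\le Cq^{3/2}\ell$.

On the second half, (6) shows that with probability at least $1-C/n$, for all $i$,

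$$Q_i(\omega_i-\eta_i)-Q_i(\omega_i)=2\omega_i^T(\hat\Sigma-\Sigma)\eta_i-\eta_i^T\hat\Sigma\eta_i\ge-Cq^{3/2}\ell.$$

The maximizer $b_i$ has at least this score, and Lemma 4.2(b) completes the proof. $\square$

### C.3 Proof of Theorem 6.2(b)

Construction B.2 with $m=1$ uses a single ordering and has bounded $\Omega_{ii}$. It gives the term $\sqrt\ell$. For the other term, we may therefore assume that $q$ exceeds a large absolute constant. Put

$$k=\lfloor\sqrt{q/3}\rfloor,\qquad m=k^2,\qquad \theta^2=1/(10n),$$

so that $\theta^2k^3\le1/10$. We hide signals on $\sqrt m$ out of $m$ coordinates, the familiar transition point for sparse functionals [3].

**The distributions.** Order the variables as $H,Z,Y_1,\dots,Y_m$. The entries of $(H,Z)$ are independent standard normal, and $H$ consists of $k^3$ pools of $100k^6$ variables each. The total dimension is at most $q^6$.

Arrange $\{1,\dots,m\}$ in a $k\times k$ array. Independently for each pool $j$, choose one of its variables uniformly. Also choose a set $I_j$ containing one uniform element from each row of the array. Let $\Lambda$ be the matrix whose column for the chosen variable of pool $j$ is $\theta\mathbf 1_{I_j}$, and whose other columns are zero.

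Condition this prior on the event that every index lies in at most $2k^2$ of the sets $I_j$, and every pair of distinct indices in at most $2k$ of them. By Chernoff's bound, this event has probability at least $0.99$ for large $k$.

Let $K$ be the lower triangular Cholesky factor with $KK^T=I+\Lambda\Lambda^T$. Put $z=\mathbf 1/k$, a unit vector in $\mathbb R^m$, and define $Y$ by

$$K(Y-zZ)=\Lambda H+\varepsilon .$$

The null law $P_0$ has $\Lambda=0$. All these laws respect the ordering and have degrees at most $3m\le q$.

The vector $Y-zZ$ is standard normal. Its cross-covariance with $H$ is $A=K^{-1}\Lambda$, and $\|A\|_{\rm op}^2\le\|\Lambda\|_{\rm op}^2\le2\theta^2k^3\le1/5$. So the spectrum of $\Sigma$ is bounded away from zero and infinity. The laws are admissible, and $d_{\rm rel}$ and $d_\infty$ have the same order.

**The separation.** Row $i$ of $K^{-1}$ is $(e_i-\gamma_i)^T/\varsigma_i$. Here $\gamma_i$ and $\varsigma_i^2\in[1,1.2]$ are the coefficients and residual variance in the regression of coordinate $i$ on the earlier ones, under the covariance $I+\Lambda\Lambda^T$.

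The off-diagonal entries of this covariance are at most $2\theta^2k\le1/(5m)$. The normal equations give $|\gamma_i|_\infty\le1/(5m)+|\gamma_i|_\infty/5$, so $|\gamma_i|_\infty\le1/(4m)$. The non-zero column $A_j$ of pool $j$ therefore has entries

$$(A_j)_i=\theta\big(1\{i\in I_j\}+\eta_{ij}\big)/\varsigma_i,\qquad |\eta_{ij}|\le1/(4k). \tag{16}$$

In particular $z^TA_j\ge\theta/2$, and

$$\Omega_{ZZ}=1+z^T(I-AA^T)^{-1}z\ge2+\sum_j(z^TA_j)^2\ge2+\frac{k^3}{40n}.$$

Under $P_0$, we have $\Omega_{ZZ}=2$.

**The second moment.** For two draws $A,A'$ from the prior, a Gaussian integral shows that the product of their likelihood ratios has null expectation

$$\det(I-AA'^T)^{-n}=\det(I-\Gamma)^{-n}.$$

Here $\Gamma=(A_j^TA'_{j'})_{j,j'\in J}$, and $J$ is the set of pools in which both draws choose the same variable.

By (16), $|\Gamma_{jj'}|\le\theta^2(|I_j\cap I'_{j'}|+1)$. The absolute column sums of $\Gamma$ are thus at most $3\theta^2k^3\le1/2$. Put $o_j=\max_{j'\le k^3}|I_j\cap I'_{j'}|$. Then $|(\Gamma^t)_{jj}|\le2^{1-t}\theta^2(o_j+1)$, and hence

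$$-n\log\det(I-\Gamma)=n\sum_{t\ge1}\frac{\operatorname{tr}\Gamma^t}{t}\le\frac15\sum_{j\in J}(o_j+1).$$

We bound the expectation of the exponential of the right side under the unconditioned prior, at the cost of a factor $0.99^{-2}$. Given the second draw, the pools are independent. Each pool belongs to $J$ with probability $1/(100k^6)$, independently of $I_j$.

Each intersection size is binomial with parameters $k$ and $1/k$. Bounding the maximum by a sum gives $Ee^{(o_j+1)/5}\le2k^3$. The second moment of the mixture is therefore at most

$$0.99^{-2}\Big(1+\frac{1}{50k^3}\Big)^{k^3}\le1+\frac1{16}.$$

Lemma B.1 with $N=1$ gives the lower bound $cq^{3/2}/n$. The perturbation used in that lemma leaves the DAGs unchanged, so they still respect the ordering. $\square$

## References

[1] A. Barron, A. Cohen, W. Dahmen and R. DeVore. Approximation and learning by greedy algorithms. *Ann. Statist.* 36, 2008.

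[2] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *Proc. UAI*, 1995.

[3] O. Collier, L. Comminges and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45, 2017.

[4] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

[5] M. Gao, W. M. Tai and B. Aragam. Optimal estimation of Gaussian DAG models. arXiv:2201.10548, 2022.

[6] C. Giraud. Estimation of Gaussian graphs by model selection. *Electron. J. Stat.* 2, 2008.

[7] J. Janková and S. van de Geer. Honest confidence regions and optimality in high-dimensional precision matrix estimation. *TEST* 26, 2017.

[8] M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *J. Mach. Learn. Res.* 8, 2007.

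[9] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.

[10] L. K. Lee, R. Krishnamoorthy and N. Piatkowski. High-order Markov blanket discovery via a k-order relaxation of the faithfulness assumption. arXiv:2607.26357, 2026.

[11] S. Misra, M. Vuffray and A. Y. Lokhov. Information theoretic optimal learning of Gaussian graphical models. *Proc. COLT*, 2020. arXiv:1703.04886.

[12] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[13] Z. Ren, T. Sun, C.-H. Zhang and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43, 2015.

[14] P. Rütimann and P. Bühlmann. High dimensional sparse covariance estimation via directed acyclic graphs. arXiv:0911.2375, 2009.

[15] A. Shojaie and G. Michailidis. Penalized likelihood methods for estimation of sparse high-dimensional directed acyclic graphs. *Biometrika* 97, 2010.

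[16] H. Shu, Z. Chen, Y. Zhang and H. Zhu. Nodewise Loreg: nodewise $L_0$-penalized regression for high-dimensional sparse precision matrix estimation. arXiv:2406.06481, 2024.

[17] P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*, 2nd edition. MIT Press, 2000.

[18] C. Uhler, G. Raskutti, P. Bühlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41, 2013.

[19] S. van de Geer and P. Bühlmann. $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *Ann. Statist.* 41, 2013.

[20] G. Yu and J. Bien. Learning local dependence in ordered data. *J. Mach. Learn. Res.* 18, 2017.
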